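\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{SHARE: Dimension-free sample complexity of smooth multi-objective problems with reusable data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many observations are needed to find a critical point of $q$ nonconvex objectives when observations may be reused without limit. The objectives are expectations of losses with Lipschitz gradients and bounded noise, and the initial gap is bounded. Criticality is measured by the decrease, per unit radius, of the maximum of the linearized objectives on a trust region of radius $\delta\le1$. For $q\ge2$, a multilevel trust region method brings this measure below $\eps$ with $O(\eps^{-2}\delta^{-2}\log q)+\tilde O(q\eps^{-3})$ observations, in any dimension. Its work is polynomial for fixed $q$, but exponential in $q$. In sufficiently high dimension, every method needs $\Omega(\eps^{-2}\delta^{-2}\log q)+\tilde\Omega(\eps^{-3})$ observations, even if it sees the sampled losses in full. For fixed $q$ and $\delta=\eps$ the optimal order is therefore $\eps^{-4}$, whereas variance reduced prox-linear methods use $\eps^{-5}$. The bound $\tilde\Omega(\eps^{-3})$ also holds for Pareto criticality, and for stationary points of a single objective.
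\end{abstract}

\section{Introduction}
A model that serves several groups of users has one expected loss for each group. Training it is a multi-objective problem
\begin{equation}\label{mop}
\min_{x\in\R^n}f(x)=(f_1(x),\dots,f_q(x))^T,\qquad f_i(x)=\E F_i(x,\xi).
\end{equation}
For nonconvex losses one looks for a Pareto critical point \cite{FS}, or for a stationary point of the worst loss $\phi=\max_if_i$. The second goal is stronger, since it also fixes the trade-off between the groups. The distribution of $\xi$ is known only through observations, and we study how many of them each goal requires.

Our starting point is the method SMOP of Kreji\'c, Krklec Jerinki\'c and Rute\v si\'c \cite{SMOP}. It combines the trust region method of \cite{VOS} with the probabilistic models of \cite{BSV,CMS}. Its sampling rule asks for about $\delta_k^{-4}$ observations in every iteration, where $\delta_k$ is the radius, and the authors find this rule demanding. Their analysis requires the models to be accurate conditionally on the past, which fresh samples ensure. Their experiments instead shuffle the data once and use its leading items again and again. This raises two questions. Must the cost $\delta_k^{-4}$ be paid repeatedly? And how much data can reuse save?

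For one objective, recursive gradient estimators \cite{SARAH,SPIDER} find an $\eps$-stationary point from $O(\eps^{-3})$ observations. Zeroth-order trust region methods with common random numbers use $\tilde O(\eps^{-4})$ evaluations \cite{DSC}. A maximum is harder, because its models need function values with error of order $\eps^2$. The best published dimension-free bound that we know is $O(\eps^{-5})$, due to Zhang and Xiao \cite{ZX} and Tran-Dinh, Pham and Nguyen \cite{TPN}. Uniform convergence \cite{MBM} justifies unlimited reuse, but costs a factor of the dimension $n$.

The lower bounds of Arjevani et al.\ \cite{ACD} concern methods that learn a sampled loss through a limited number of local evaluations. Recent bounds for minimax problems \cite{WGY,SX} concern zero-respecting methods. Neither applies to a method that holds its data and can inspect each loss everywhere. Foster et al.\ \cite{FSS} call this the global model and show that about $\eps^{-2}$ observations suffice there for a convex objective. For a smooth nonconvex objective we know of no earlier lower bound beyond $\eps^{-2}$ in that model.

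\subsection{Contributions}
We assume that the losses have Lipschitz gradients, that the noise in values and gradients is bounded, and that $\phi(x_0)-\inf\phi$ is bounded. We use a criticality measure $\omega_\delta$ that lies between the two measures in \cite{SMOP}. Let $N^*$ be the number of observations needed to reach $\omega_\delta\le\eps$ with probability $2/3$ when the dimension is unrestricted. For $q\ge2$, $\delta\le1$ and small $\eps$, Theorem \ref{main} gives
\[
c\left(\frac{\ln q}{\eps^2\delta^2}+\frac1{\eps^3\ln^{32}(1/\eps)}\right)\le N^*\le
C\left(\frac{\ln q}{\eps^2\delta^2}+\frac{q\ln^7(2/(\eps\delta))}{\eps^3}\right).
\]
This answers both questions.
\begin{itemize}
\item \emph{Accurate function values need to be paid for only once.} Our method explores a piece of the Pareto front on shared batches, and draws its most accurate estimates only at the end. For $\delta=\eps$ and $2\le q\le1/(\eps\ln^7(1/\eps))$ it attains the exact order $\eps^{-4}\ln q$.
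\item \emph{For gradients, reuse saves at most logarithmic factors.} In high dimension, every method needs $\tilde\Omega(\eps^{-3})$ observations to find an $\eps$-Pareto critical point, even for $q=1$. This determines the exponent of smooth nonconvex optimization in the global model.
\end{itemize}
We count observations, not evaluations. Our method may evaluate one observation at $O((2/\delta)^{4q})$ points, so it does not improve the evaluation count of \cite{ZX,TPN}. The bound $\tilde\Omega(\eps^{-3})$ uses a dimension as large as $\exp(\eps^{-8})$.

The method uses the first-order corrected value estimator of \cite{ZX}, and gradient estimates arranged on a binary tree as in \cite{ABG}. Expanding and pruning a list of points is familiar from front procedures \cite{CMV,SMOP}. The lower bound identifies and disables observations in rounds. That idea comes from adaptive data analysis \cite{HU,SU15}, and the use of a Beta prior for tracing appears in \cite{SU17}. Those tracing tests depend on the unknown means, which a loss seen in full would give away. A related difficulty is studied in \cite{Eld,NST}. Our test needs no secret, and we embed it in a smooth loss without creating other stationary points.

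\section{Preliminaries}
The norm $\|\cdot\|$ is Euclidean. For $y\in\R^q$ we write $\max y=\max_iy_i$, which is $1$-Lipschitz in $\|\cdot\|_\infty$. Inequalities between vectors are componentwise. The letters $c,C$ denote positive absolute constants that may change from line to line.

The marginal function of \cite{FS} is
\[
\omega(x)=-\min_{\|d\|\le1}\max_i\langle\nabla f_i(x),d\rangle .
\]
It vanishes exactly at Pareto critical points. Restricting the maximum to the indices with $f_i(x)=\phi(x)$ gives the stationarity measure $\omega_\phi(x)$ of $\phi$. The next measure is standard in composite optimization, see \cite{CGT} for the unit radius.

\begin{definition}
Let $m_x(d)=\max_i\{f_i(x)+\langle\nabla f_i(x),d\rangle\}$. For $\delta>0$ put
\[
\omega_\delta(x)=\frac1\delta\Big(\phi(x)-\min_{\|d\|\le\delta}m_x(d)\Big).
\]
\end{definition}

\begin{lemma}\label{measures}
\begin{itemize}
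\item[a)] We have $\omega\le\omega_\delta\le\omega_\phi$. For $q=1$ all three equal $\|\nabla f_1\|$.
\item[b)] Let $d^*(x)$ minimize $m_x(d)+\frac12\|d\|^2$. If $\omega_\eps(x)\le\eps$, then $\|d^*(x)\|\le\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
By the minimax theorem, with $\lambda$ ranging over the unit simplex,
\[
\omega_\delta(x)=\min_\lambda\Big\{\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|+\frac1\delta\sum_i\lambda_i(\phi(x)-f_i(x))\Big\}.
\]
Dropping the second term gives $\omega$, and forcing it to vanish gives $\omega_\phi$. For b), $-d^*\in\partial m_x(d^*)$ implies $m_x(0)-m_x(d^*)\ge\|d^*\|^2$. If $\|d^*\|>\eps$, then by convexity the step $\eps d^*/\|d^*\|$ decreases $m_x$ by more than $\eps^2$.
\end{proof}

The quantity $\|d^*(x)\|$ is the criterion of \cite{ZX} with unit proximal parameter. Thus $\delta=\eps$ is the case to compare with that work.

\subsection{Stochastic framework}
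A \emph{method with $N$ observations} receives a starting point $x_0$ and the functions $F_i(\cdot,\xi_l)$, $i\le q$, $l\le N$, where the $\xi_l$ are independent copies of $\xi$. It returns a point by any measurable, possibly randomized, rule. The $q$ components of one observation need not be independent.

We use Hoeffding's inequality and its Hilbert space version \cite[Theorem 3.5]{Pin}. If $X_1,\dots,X_b$ are independent centered vectors with $\|X_l\|\le B$, then
\begin{equation}\label{hoef}
P\Big(\big\|\avg_lX_l\big\|>t\Big)\le2\exp\Big(-\frac{bt^2}{2B^2}\Big).
\end{equation}

\section{Algorithm}
A trust region step needs accurate values $f(x)$. Our method guesses these values and follows all the guesses. It compares their results only after they have travelled far enough for a coarse comparison to suffice.

Fix $\eps\in(0,1/2]$, $\delta\in(0,1]$ and a failure probability $\alpha\in(0,1/2]$. The radii are $\delta_j=2^j\delta$ for $j_-\le j\le j_+$. Here $j_+=\lceil\log_2(1/\delta)\rceil$, so that $1\le\delta_{j_+}<2$, and $j_-$ is the largest nonpositive integer with $\delta_{j_-}\le\eps/4$. There are $m=j_+-j_-+1$ levels. The tolerances and the sets of corrections to a guess are
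\[
e_j=\frac{\eps\delta_j}{200(1+|j|)^2},\qquad
\Gamma_j=\begin{cases}e_j\{-4,\dots,4\}^q,&j\ge0,\\ \{0\},&j<0.\end{cases}
\]
With $\zeta=\eps/(400m^3)$, $\mathcal M=\lceil10/\eps\rceil2^m9^{qj_+}$ and $\Lambda=\ln(8q\mathcal M/\alpha)$, the batch sizes are
\[
b_j=\lceil8\Lambda\delta_j^2/\zeta^2\rceil,\qquad N_j=\lceil8e_j^{-2}\ln(2^{j+3}q/\alpha)\rceil\quad(j\ge0).
\]
Let $G=(G_1,\dots,G_q)$ estimate the gradients at $x$. For a move from $x$ to $x'$, we estimate $f(x')-f(x)$ and the new gradients on a batch $\mathcal B$ by
\begin{equation}\label{transport}
\begin{aligned}
\Delta_i&=\langle G_i,x'-x\rangle+\avg_{\xi\in\mathcal B}\big[F_i(x',\xi)-F_i(x,\xi)-\langle\nabla F_i(x,\xi),x'-x\rangle\big],\\
G_i'&=G_i+\avg_{\xi\in\mathcal B}\big[\nabla F_i(x',\xi)-\nabla F_i(x,\xi)\big].
\end{aligned}
\end{equation}
In the following procedure, $y\in\R^q$ is a guess for $f(x)$. Ties are broken by a fixed measurable rule.

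\medskip\noindent{\bf Procedure} Explore$(j,x,y,G)$.
\begin{itemize}
\item[] Step 1. If $j=j_-$, return $x+d$, where $d$ minimizes $\max_i\{y_i+\langle G_i,d\rangle\}$ over $\|d\|\le\delta_j$. Otherwise set $(x^0,y^0,G^0)=(x,y,G)$ and perform Steps 2--3 for the rounds $k=0,1$.
\item[] Step 2. For every $o\in\Gamma_{j-1}$ compute $x_o=\text{Explore}(j-1,x^k,y^k+o,G^k)$. Apply \eqref{transport} to the move from $x^k$ to $x_o$, with $G^k$ and a batch of size $b_{j-1}$. Denote the result by $(\Delta^{(o)},G^{(o)})$.
\item[] Step 3. Choose $o$ that minimizes $\max(y^k+\Delta^{(o)})$, and set
\[(x^{k+1},y^{k+1},G^{k+1})=(x_o,\,y^k+\Delta^{(o)},\,G^{(o)}).\]
\item[] Step 4. Return $x^2$.
\end{itemize}
The round with the smaller value of $\max y^k-\max y^{k+1}$ is the \emph{weak round} of the call.

\medskip\noindent{\bf Algorithm 1.} \textit{(SHARE: trust region method with shared batches)}
\begin{itemize}
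\item[] Step 0. Set $x=x_0$. Let $y,G$ be the average values and gradients at $x$ on a new batch of size $b_{j_+}$.
\item[] Step 1. Compute $x^+=\text{Explore}(j_+,x,y,G)$ and store all its calls. Let $y^+,G^+$ be the averages at $x^+$ on a new batch of size $b_{j_+}$.
\item[] Step 2. (Successful iteration) If $\max y^+\le\max y-\eps\delta_{j_+}/8$, set $(x,y,G)=(x^+,y^+,G^+)$ and go to Step 1.\\ (Unsuccessful iteration) Otherwise mark the call of level $j_+$ just made.
\item[] Step 3. For $j=j_+-1,\dots,j_-$, let $k$ be the weak round of the marked call of level $j+1$. If $j<0$, set $o=0$. If $j\ge0$, let $\tilde y$ be the average value at $x^k$ on a new batch of size $N_j$, and let $o\in\Gamma_j$ be nearest to $\tilde y-y^k$. Mark the subcall $o$ of round $k$.
\item[] Step 4. Output the starting point of the marked call of level $j_-$.
\end{itemize}
If the first $\lceil10/\eps\rceil$ iterations are all successful, the algorithm stops and outputs $x_0$.

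It remains to say which batches are shared. The \emph{slot} of a call consists of the iteration number and the sequence of round indices that leads to the call. It does not include the corrections $o$. The moves made by all calls in one slot are evaluated in \eqref{transport} on the same batch, and different slots have independent batches. An iteration has $2^{j_+-j}$ slots of level $j$, each with at most $9^{qj_+}\le(2/\delta)^{4q}$ calls.

\begin{lemma}\label{indep}
A call of level $j$ moves by at most $\delta_j$. Its starting and returned points are independent of the batch of its own slot.
\end{lemma}
\begin{proof}
The first claim follows by induction from $\delta_j=2\delta_{j-1}$. For the second, order the slots so that each comes after its subslots and after all slots of earlier rounds and iterations. The input of a call depends only on earlier rounds and iterations and on the batch of Step 0. Its output depends, in addition, only on its subslots.
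\end{proof}

\section{Convergence analysis}
Lemma \ref{accuracy} shows that all estimates made during the exploration are accurate. Lemma \ref{halving} shows that if a call makes little progress, then so does \emph{every} subcall of its weak round. Step 3 can therefore follow the correct guess without undoing any work, which yields Theorem \ref{upper}.

\begin{assumption}\label{A1}
Almost surely, each $F_i(\cdot,\xi)$ has a $1$-Lipschitz gradient. Moreover $\nabla f_i=\E\nabla F_i(\cdot,\xi)$.
\end{assumption}
\begin{assumption}\label{A2}
Almost surely, $|F_i(x,\xi)-f_i(x)|\le1$ and $\|\nabla F_i(x,\xi)-\nabla f_i(x)\|\le1$ for all $x$ and $i$.
\end{assumption}
\begin{assumption}\label{A3}
$\phi(x_0)-\inf\phi\le1$.
\end{assumption}
Other known bounds reduce to these by multiplying the losses and $\eps$ by a constant.

\begin{lemma}\label{accuracy}
Suppose that A\ref{A1} and A\ref{A2} hold. With probability at least $1-\alpha$, all of the following hold.
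\begin{itemize}
\item[a)] The value estimates in Steps 0 and 1 of Algorithm 1 have error at most $e_{j_+}$.
\item[b)] Every call receives gradient estimates with $\|G_i-\nabla f_i(x)\|\le m\zeta\le\eps/200$.
\item[c)] For every subcall of level $j$, $\|\Delta^{(o)}-(f(x_o)-f(x^k))\|_\infty\le e_j$.
\item[d)] In Step 3 of Algorithm 1, $\|\tilde y-f(x^k)\|_\infty\le e_j/2$ for all $j\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider a move of level $j$. After centering, the summands in the two lines of \eqref{transport} are bounded by $\delta_j^2$ and $2\delta_j$, respectively. By Lemma \ref{indep} and \eqref{hoef}, their averages deviate from their means by at most $\zeta\delta_j$ and $\zeta$. Each of these bounds fails with probability at most $2e^{-\Lambda}$. Since $\delta_{j_+}\ge1$, the averages in Steps 0 and 1 have error at most $\zeta$, with the same failure probability.

The calls are indexed by a deterministic set, and there are at most $2q\mathcal M$ estimates in total. So all of these bounds hold with probability at least $1-\alpha/2$. This gives a).

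The input $G$ of a call is obtained from an estimate in Step 0 or 1 by at most one update per higher level, which gives b). The error in c) is then at most $(m+1)\zeta\delta_j\le e_j$, because $1+|j|\le m$. Finally, by \eqref{hoef}, d) fails at level $j$ with probability at most $2^{-j-2}\alpha$. These probabilities sum to at most $\alpha/2$.
\end{proof}

Define the \emph{gain} of a call with input $(x,y)$ and output $x^+$ as
\[
\mathcal G=\max y-\max\big(y+f(x^+)-f(x)\big).
\]
This is the true decrease of $\phi$ if the guess $y$ is exact. The next lemma does not require the guess to be accurate.

\begin{lemma}\label{halving}
On the event of Lemma \ref{accuracy}, let a call of level $j+1$ have gain $\mathcal G$. Then every subcall of its weak round has gain at most $\mathcal G/2+10e_j$.
\end{lemma}
\begin{proof}
By c), $\max y^0-\max y^2\le\mathcal G+2e_j$. Hence the weak round satisfies $\max y^k-\max y^{k+1}\le\mathcal G/2+e_j$. By the choice in Step 3 of Explore,
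\[
\max y^k-\max(y^k+\Delta^{(o)})\le\mathcal G/2+e_j\qquad\text{for every }o\in\Gamma_j.
\]
Replacing $\Delta^{(o)}$ by $f(x_o)-f(x^k)$ changes the left side by at most $e_j$. Replacing $y^k$ by $y^k+o$ in both terms changes it by at most $8e_j$.
\end{proof}

\begin{theorem}\label{upper}
Suppose that A\ref{A1}--A\ref{A3} hold, and put $\ell=\ln(2/(\eps\delta))$. With probability at least $1-\alpha$, the output of Algorithm 1 satisfies $\omega_\delta\le\eps$. The algorithm uses at most
\[
C\,\frac{\ln(q/\alpha)}{\eps^2\delta^2}+C\,\frac{\ell^6\big(q\lceil\log_2(1/\delta)\rceil+\ell+\ln(q/\alpha)\big)}{\eps^3}
\]
observations.
\end{theorem}
\begin{proof}
We work on the event of Lemma \ref{accuracy}. Each successful iteration lowers $\max y$ by at least $\eps/8$. By A\ref{A3} and a), the total decrease is at most $1+2e_{j_+}\le1.01$. So there are fewer than $9/\eps$ successful iterations, and Step 3 is reached.

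\emph{The gain of the last marked call.} By a), the first marked call has gain at most $\eps\delta_{j_+}/8+2e_{j_+}$. We apply Lemma \ref{halving} at every level, dividing the gain by $\eps\delta_j$. The last marked call has radius $r=\delta_{j_-}$, and its gain satisfies
\begin{equation}\label{gain}
\frac{\mathcal G}{\eps r}\le\frac18+\frac{10}{200}\sum_{j\in\mathbb Z}\frac1{(1+|j|)^2}\le\frac14 .
\end{equation}

\emph{The accuracy of its guess.} We claim that for $j\ge0$ the marked call of level $j$ has a guess with error at most $e_j$. This holds for $j=j_+$ by a). Assume it for $j+1$. Since $e_{j+1}\le2e_j$, c) gives $\|y^k-f(x^k)\|_\infty\le3e_j$ for $k=0,1$. By d), $\|\tilde y-y^k\|_\infty\le3.5e_j$, so $\|y^k+o-\tilde y\|_\infty\le e_j/2$. Using d) again proves the claim for $j$.

Each level $j<0$ adds at most $e_j$ to the error. Thus the input $(x,y)$ of the last marked call satisfies
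\begin{equation}\label{guess}
\|y-f(x)\|_\infty\le\sum_{j\le0}e_j\le\eps\delta/100 .
\end{equation}

\emph{Criticality.} Let $\tilde m(d)=\max_i\{y_i+\langle\nabla f_i(x),d\rangle\}$. By A\ref{A1}, b), the choice of the step and $r\le\eps/4$,
\[
\max\big(y+f(x^+)-f(x)\big)\le\min_{\|d\|\le r}\tilde m(d)+\frac{\eps r}{100}+\frac{\eps r}8 .
\]
With \eqref{gain} this gives $\tilde m(0)-\tilde m(d)\le\eps r/2$ for $\|d\|\le r$. As $\tilde m$ is convex and $r\le\delta$, we obtain $\tilde m(0)-\tilde m(d)\le\eps\delta/2$ for $\|d\|\le\delta$. By \eqref{guess}, $|\tilde m-m_x|\le\eps\delta/100$. Hence $\omega_\delta(x)\le\eps$.

\emph{The number of observations.} One iteration uses
\[
\sum_j2^{j_+-j}b_j\le2^m+64\Lambda/\zeta^2\le4/\delta+32/\eps+C\Lambda m^6/\eps^2
\]
observations. There are at most $\lceil10/\eps\rceil$ iterations, $m\le C\ell$, and $\Lambda\le C(qj_++\ell+\ln(q/\alpha))$. Step 3 runs once and uses
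\[
\sum_{j\ge0}N_j\le j_++\frac C{\eps^2\delta^2}\sum_{j\ge0}\frac{(1+j)^4}{4^j}\big(j+\ln(q/\alpha)\big)\le\frac{C\ln(q/\alpha)}{\eps^2\delta^2}
\]
observations. Adding these gives the bound.
\end{proof}

\section{Lower bounds}
The notation introduced in this section is independent of that in Sections 3 and 4.

\subsection{The cost of function values}
\begin{proposition}\label{values}
Let $q\ge2$ and $\eps\delta\le1/6$. Suppose that a method reaches $\omega_\delta\le\eps$ with probability $2/3$ on all problems that satisfy A\ref{A1}--A\ref{A3}. Then it uses $N\ge c\ln q/(\eps\delta)^2$ observations.
\end{proposition}
\begin{proof}
Let $n=\lfloor q/2\rfloor$, $\tau=\eps\delta$, $x_0=0$ and $L=2\eps\sqrt n$. Let $\xi\in\{-\frac12,\frac12\}^n$ have independent coordinates and mean $\mu$. Take the losses $\pm(Lx_i-\xi_i)$, repeating one if $q$ is odd. The assumptions hold, and $m_x(d)=\|L(x+d)-\mu\|_\infty$.

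Move each coordinate by up to $\delta/\sqrt n$ towards $\mu/L$. This shows that $\delta\omega_\delta(x)\ge\min\{\|Lx-\mu\|_\infty,2\tau\}$. So success implies $\|Lx-\mu\|_\infty\le\tau$.

Consider the $2n$ means $\mu$ with one coordinate equal to $\pm3\tau$ and the others zero. Their success events are disjoint from each other and from that of $\mu=0$. Under $\mu=0$, one of them therefore has probability at most $1/(6n)$. The corresponding likelihood ratio has second moment $(1+36\tau^2)^N$. The Cauchy--Schwarz inequality gives $4/9\le(1+36\tau^2)^N/(6n)$, which proves the claim.
\end{proof}

For $n=1$, the condition $\|d^*(x)\|\le\eps$ implies $|Lx-\mu|\le2\eps^2$. Repeating objectives, the same proof gives $N\ge c\eps^{-4}$ for the criterion of \cite{ZX}, for all $q\ge2$ and small $\eps$.

\subsection{A search problem on a tree}
We turn to gradients. We first construct a search problem in which each step down a tree disables some of the observations. We then construct a smooth loss whose approximate stationary points all solve this problem.

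Let $T$ be a large integer. The symbol $o(1)$ refers to $T\to\infty$. Define
\[
D=2^J\in[T^7,2T^7),\qquad H=\lfloor T/J^2\rfloor,\qquad\eta=T^{-3}.
\]
Split $\{1,\dots,T^2D\}$ into $T^2$ \emph{blocks} of $D$ consecutive indices. Let $\mathcal I$ consist of the blocks and all intervals obtained from them by repeated halving. Put $\theta_I=|I|/(T^2D)$, so the intervals of any one length have total weight $1$. A \emph{pattern} on $I$ is a vector $v\in\{-1,1\}^I$. Its \emph{score} on $g\in\R^{T^2D}$ is
\[
s(g,v)=\avg_{i\in I}g_iv_i .
\]
A \emph{label} is a pair $(v,\gamma)$, where $v$ is a pattern on a block and $\gamma\in\eta\mathbb Z\cap[1/(10T),1]$. The nodes of the tree are the words $w$ of length $|w|\le H$ in these labels. The root is $\emptyset$, and the leaves are the words of length $H$. There are at most $e^D/2$ labels, hence at most $e^{DH}$ nodes.

Each node has an unknown mean $\mu_w\in[-1,1]^{T^2D}$. We draw all coordinates independently, with $(1+\mu_{w,i})/2$ distributed as Beta$(T^2,T^2)$. Given $\mu$, an observation is a family $\xi=(g_w)_w$ of sign vectors with independent coordinates and $\E g_w=\mu_w$. We say that $\xi$ is \emph{alive} at $w$ if $A_w=1$, where
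\[
A_\emptyset=1,\qquad A_{w(v,\gamma)}=A_w\,\mathbf 1\{|s(g_w,v)-\gamma|\le\eta\}.
\]
Let $\pi_w=P(A_w=1\mid\mu)$. The \emph{visible part} of $\xi$ is $(g_w:A_w=1)$. Hoeffding's inequality and $D\eta^2\ge T$ give, for patterns on blocks,
\begin{equation}\label{conc}
P\big(|s(g_w-\mu_w,v)|>t\eta\mid\mu\big)\le2e^{-t^2T/2}.
\end{equation}

\begin{lemma}\label{typical}
With probability $1-o(1)$, every node $w$ satisfies
\begin{equation}\label{typ}
\avg_i|\mu_{w,i}|\ge\frac1{2T},\qquad\avg_i\mu_{w,i}^2\le\frac1{T^2}.
\end{equation}
\end{lemma}
\begin{proof}
The density of $T\mu_{w,i}$ is proportional to $(1-t^2/T^2)^{T^2-1}$ on $[-T,T]$. It is bounded by $Ce^{-t^2/2}$ and converges to $e^{-t^2}/\sqrt\pi$. Hence $\E|T\mu_{w,i}|\to1/\sqrt\pi>1/2$ and $\E(T\mu_{w,i})^2\to1/2$, and both variables are uniformly subexponential. By Bernstein's inequality, \eqref{typ} fails at a given node with probability at most $2e^{-cT^2D}$. There are at most $e^{DH}$ nodes, and $H\le T$.
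\end{proof}

\begin{lemma}\label{search}
Let $N\le T^2H/600$. Let the node $\hat w$ be chosen by any randomized rule from the visible parts of $N$ observations. Then
\[P(\hat w\text{ is a leaf and }\pi_{\hat w}\ge1/3)=o(1).\]
\end{lemma}
\begin{proof}
Let $S_w$ be the set of observations alive at $w$. These sets are determined by the visible data, whose likelihood is
\[
\prod_w\prod_{l\in S_w}\prod_i\frac{1+\mu_{w,i}g^l_{w,i}}2 .
\]
Under the posterior, the $(1+\mu_{w,i})/2$ are therefore independent Beta variables, and $\mu_w$ has mean
\begin{equation}\label{post}
\hat\mu_w=\frac1{|S_w|+2T^2}\sum_{l\in S_w}g_w^l .
\end{equation}
We may assume that $\hat w$ is a leaf. Let $w_t$ and $(v_t,\gamma_t)$, $0\le t<H$, be the nodes and labels on its path. Apply Hoeffding's inequality under the posterior. Except with probability $2He^{-T/2}$, we have $|s(\hat\mu_{w_t}-\mu_{w_t},v_t)|\le\eta$ for all $t$. Assume this, and assume $\pi_{\hat w}\ge1/3$. By \eqref{conc}, the numbers $s_t=s(\mu_{w_t},v_t)$ then satisfy $|s_t-\gamma_t|\le2\eta$.

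By \eqref{post}, the observations score higher in total than the population predicts:
\[
\sum_{l\in S_{w_t}}\big(s(g^l_{w_t},v_t)-s_t\big)\ge2T^2s_t-(N+2T^2)\eta\ge T/5-C .
\]
An observation that stays alive contributes at most $3\eta$ to this sum, and $N\eta\le1$. Let $B_t\subseteq S_{w_t}$ be the set of those that die at step $t$. These sets are disjoint, and for large $T$
\begin{equation}\label{excess}
\sum_{t<H}\sum_{l\in B_t}s(g^l_{w_t}-\mu_{w_t},v_t)\ge TH/10 .
\end{equation}
Now fix a leaf and disjoint sets $B_t\subseteq\{1,\dots,N\}$ in advance. Given $\mu$, the left side of \eqref{excess} is a sum of at most $ND$ independent centered terms, each with range $2/D$. So \eqref{excess} has probability at most
\[\exp\Big(-\frac{DT^2H^2}{200N}\Big)\le e^{-3DH}.\]
There are at most $e^{DH}$ leaves and $(H+1)^N\le e^D$ choices of the sets. A union bound completes the proof.
\end{proof}

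\subsection{A smooth loss without other stationary points}
The variable is $z=(z_w)_w$, where $z_w=(a_w,(x_{w,I})_{I\in\mathcal I})$. Here $a_w\in\R$ is an amplitude, and the vector $x_{w,I}$ has one coordinate $x_w(v)$ for each pattern $v$ on $I$. We identify $a=(a_w)_w$ with the vector obtained from $z$ by setting all $x_{w,I}=0$. Define the closed convex cone
\[
\cC=\{z\ge0:\ \|x_{w,I}\|\le\sqrt{\theta_I}\,a_w\ \text{ for all }w,I\}.
\]
On $\cC$ we have $\|z_w\|^2\le(J+2)a_w^2$.

Think of $x_{w,I}$ as a weighted list of patterns. The loss will reward high scores and encourage the concatenation of patterns from adjacent intervals. A pattern on a whole block then feeds the amplitude of a child. All these forces push in nonnegative directions, as in the chain functions of \cite{CDHS}, so they cannot cancel each other.

Let $u_I$ be the unit vector with equal positive coordinates, and let $\bar x_{w,I}=x_{w,I}+\sqrt{\theta_I}a_wu_I$. For a singleton $I$ put $t_{w,I}=\sqrt{\theta_I}a_w\langle x_{w,I},u_I\rangle$. If $I$ has halves $I',I''$, put
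\[
t_{w,I}=\frac{\langle x_{w,I},\bar x_{w,I'}\otimes\bar x_{w,I''}\rangle}
{(\theta_Ia_w^2+\|x_{w,I}\|^2+\|x_{w,I'}\|^2+\|x_{w,I''}\|^2)^{1/2}},
\]
with value $0$ when the denominator vanishes. Let $t_w=\sum_It_{w,I}$.

\begin{lemma}\label{coupling}
The function $t_w$ is homogeneous of degree two and has a $CJ$-Lipschitz gradient. On $\cC$ we have $\partial t_w/\partial a_w\ge-CJa_w$. If $z\in\cC$, $a_w>0$ and $y_I=x_{w,I}/(\sqrt{\theta_I}a_w)$, then
\[
\nabla_{x_{w,I}}t_w=\sqrt{\theta_I}a_w(p_I^0-\rho_Iy_I),\qquad\|p_I^0\|\le C,\quad0\le\rho_I\le C .
\]
Here $p_I^0\ge u_I$ for singletons, and $p_I^0\ge\frac14(y_{I'}+u_{I'})\otimes(y_{I''}+u_{I''})$ otherwise.
\end{lemma}
\begin{proof}
Let $I$ have two halves. As a function of $(\sqrt{\theta_I}a_w,x_{w,I},x_{w,I'},x_{w,I''})$, $t_{w,I}$ is a cubic form of bounded trilinear norm divided by the Euclidean norm. Its Hessian is thus bounded by $C$ away from the origin, and its gradient is $C$-Lipschitz. For a singleton, $t_{w,I}$ is a bounded quadratic form in $(\sqrt{\theta_I}a_w,x_{w,I})$. Each $x_{w,I}$ occurs in at most two terms, and $\sum_I\theta_I=J+1$. This gives the Lipschitz bound.

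On $\cC$ the denominator lies between $\sqrt{\theta_I}a_w$ and $\sqrt{3\theta_I}a_w$, and $0\le t_{w,I}\le2\theta_Ia_w^2$. Differentiating the denominator contributes a multiple of each of the four variables, with a coefficient in $[-2,0]$. Differentiating the numerator contributes nonnegative vectors of norm at most $C\sqrt{\theta_I}a_w$. The one for $x_{w,I}$ is $\bar x_{w,I'}\otimes\bar x_{w,I''}$ divided by the denominator. Since $\theta_{I'}=\theta_{I''}=\theta_I/2$ and $2\sqrt3<4$, the remaining claims follow.
\end{proof}

Let $\beta=1/(TJ^2)$ and $K=J^6$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
\begin{align*}
Q(z,\xi)={}&\frac12\sum_wA_w\Big(1+\frac{|w|}H\Big)a_w^2+\frac12\sum_wA_w\sum_vs(g_w,v)x_w(v)^2\\
&+\beta\sum_wt_w+\beta\sum_{|w|<H}\sum_{(v,\gamma)}A_{w(v,\gamma)}\,a_{w(v,\gamma)}\,x_w(v),\\
\Pi(z)={}&\frac K2(\|a\|-1)_+^2+\frac K2\dist(z,\cC)^2,\\
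U(z,\xi)={}&\chi(\|z\|^2/J^2)\,Q(z,\xi)+\beta a_\emptyset-\Pi(z).
\end{align*}
In the second sum of $Q$, $v$ runs over the patterns on all $I\in\mathcal I$. The function $U(\cdot,\xi)$ depends only on the visible part of $\xi$.

For given $w$ and $v$, at most three values of $\gamma$ have $A_{w(v,\gamma)}=1$. So the last sum in $Q$ is a bilinear form of norm at most $\sqrt3$. Hence $Q$ is homogeneous of degree two with a $C$-Lipschitz gradient. The first term of $U$ therefore has values at most $CJ^2$ in modulus and a $C$-Lipschitz gradient of norm at most $CJ$. The other terms are deterministic and have $CK$-Lipschitz gradients. Also $U(0,\xi)=0$ and $U\le CJ^2$. Consequently, for a suitable absolute constant $C_0$, the loss
\begin{equation}\label{loss}
F(z,\xi)=-U(z,\xi)/(C_0K)
\end{equation}
satisfies A\ref{A1}--A\ref{A3} for every $\mu$, with starting point $0$.

Write $\bar Q,\bar U$ for the expectations given $\mu$. Since $A_w$ is independent of $g_w$, $\bar Q$ is obtained from $Q$ by replacing $A$ with $\pi$ and $g$ with $\mu$.

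\begin{proposition}\label{decode}
Let $T$ be large and let $\mu$ satisfy \eqref{typ} at all nodes. Suppose that $\|\nabla\bar U(\hat z)\|\le1/(TJ^4)$, and let $z$ be the projection of $\hat z$ onto $\cC$. Then $a\ne0$, and the leaves with $\pi_w\ge1/3$ carry at least half of $\|a\|^2$.
\end{proposition}
\begin{proof}
Let $\nu=\hat z-z$. As $\cC$ is a product of cones, $\langle\nu_w,z_w\rangle=0$ for each $w$. Also $\langle\nu,z'\rangle\le0$ for all $z'\in\cC$. Put $P_w=\pi_w(1+|w|/H)$.

\emph{a) An approximate optimality system on $\cC$.} Let $\vartheta=(\|\hat a\|-1)_++\|\nu\|$, so that $\|\hat z\|\le C\sqrt J(1+\vartheta)$. We have $\|\nabla\Pi(\hat z)\|\le CJ$, and $\Pi$ is convex with $\Pi(0)=0$. Hence
\[
K\vartheta^2/4\le\Pi(\hat z)\le CJ\|\hat z\|\le CJ^{3/2}(1+\vartheta).
\]
Thus $\vartheta=o(1)$ and $\|\hat z\|\le C\sqrt J$, so the cutoff equals $1$ near $\hat z$. With $\lambda=K(1-1/\|\hat a\|)_+$, taken as $0$ if $\hat a=0$,
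\[
\nabla\bar U(\hat z)=\nabla\bar Q(\hat z)+\beta\nabla a_\emptyset-\lambda\hat a-K\nu .
\]
The inner product with $\hat z$ gives $\lambda\|\hat a\|^2\le CJ$, and so $\lambda\le CJ$. Replacing $\hat z$ by $z$ yields
\begin{equation}\label{kkt}
\nabla\bar Q(z)+\beta\nabla a_\emptyset-\lambda a-K\nu=r,\qquad\|r\|\le\frac1{TJ^4}+CJ\|\nu\| .
\end{equation}
Write this as $K\nu=(P-\lambda)a+W$, where $(P-\lambda)a$ has coordinates $(P_w-\lambda)a_w$. The second sum in $\bar Q$ has a gradient of squared norm at most
\[
\sum_w\sum_I\theta_Ia_w^2\avg_{i\in I}\mu_{w,i}^2\le CJ/T^2 .
\]
The terms with the factor $\beta$ have gradients of norm at most $C\beta J^{3/2}$. So $\|W\|\le C\sqrt J/T+CJ\|\nu\|$.

The inner product with $z_w$ gives $|P_w-\lambda|a_w\le\sqrt{J+2}\,\|W_w\|$. Hence $K\|\nu\|\le C\sqrt J\|W\|$. As $K=J^6$, it follows that
\begin{equation}\label{small}
\|\nu\|\le\frac C{TJ^5},\qquad\|r\|\le\frac C{TJ^4}=\frac{C\beta}{J^2},\qquad\|(P-\lambda)a\|\le\frac{CJ}T .
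\end{equation}

\emph{b) The amplitudes.} The $a_w$ coordinate of $-K\nu$ is nonnegative, because the corresponding unit vector lies in $\cC$. By Lemma \ref{coupling}, $\beta\,\partial t_w/\partial a_w\ge-a_w/T$. So the amplitude coordinates of \eqref{kkt} give
\begin{align}
P_\emptyset\ge\lambda+1/T\quad&\Longrightarrow\quad\beta\le\|r\|,\label{root}\\
P_{w'}\ge\lambda+1/T\quad&\Longrightarrow\quad\beta\pi_{w'}x_w(v)\le|r_{a_{w'}}|\quad\text{for }w'=w(v,\gamma).\label{child}
\end{align}
Since $P_\emptyset=1$ and $\|r\|<\beta$, \eqref{root} shows that $\lambda>1-1/T$. In particular $\|\hat a\|>1$, and so $\|a\|=1+o(1)$.

By \eqref{small}, the nodes with $|P_w-\lambda|>J^{3/2}/T$ carry only $o(1)$ of $\|a\|^2$. All other nodes have $\pi_w\ge P_w/2\ge1/3$. Let $\mathcal W$ consist of those among them that are not leaves and have $a_w>0$. It remains to prove that
\[M:=\sum_{w\in\mathcal W}a_w^2=o(1).\]
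For numbers $h_I$ that may also depend on $w\in\mathcal W$, write
\[
\sS_j[h]=\sum_{w\in\mathcal W}a_w^2\sum_{|I|=2^j}\theta_Ih_I .
\]

\emph{c) Nodes in $\mathcal W$ hold patterns of high score.} Fix $w\in\mathcal W$ and define $y_I$ as in Lemma \ref{coupling}. For patterns $v$ on $I$, let $\sigma(v)=\pi_ws(\mu_w,v)$, and let $m_I=\max_v|\sigma(v)|=\pi_w\avg_{i\in I}|\mu_{w,i}|$.

The component $\nu_{w,I}$ is normal at $x_{w,I}$ to the intersection of the orthant with a ball. Dividing the $x_{w,I}$ component of \eqref{kkt} by $\sqrt{\theta_I}a_w$ therefore gives
\begin{equation}\label{reg}
(\sigma(v)-\lambda_I)\,y_I(v)+p_I(v)+\kappa_I(v)=\tilde r_I(v).
\end{equation}
Here $\tilde r_I$ is the rescaled residual, $\kappa_I\ge0$ and $\langle\kappa_I,y_I\rangle=0$. The number $\lambda_I\ge0$ is $\beta\rho_I$ plus the multiplier of the ball, so $\lambda_I\le C\beta$ unless $\|y_I\|=1$. The vector $p_I$ is $\beta p_I^0$ plus, for blocks, a nonnegative contribution from the last sum in $\bar Q$. That sum is $\beta$ times a bilinear form of norm at most $\sqrt3$. Together with \eqref{typ}, this gives for every $j$
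\begin{equation}\label{avgs}
\sS_j[\|p\|]\le C\beta,\qquad\sS_j[\|\tilde r\|^2]\le\|r\|^2,\qquad\sS_j[m^2]\le2/T^2,\qquad\sS_0[m]\ge\frac M{6T}.
\end{equation}

Let $h_I=(\sum_v\sigma(v)y_I(v)^2)_+$ if $\|y_I\|=1$, and $h_I=0$ otherwise. When $\|y_I\|=1$, take the inner product of \eqref{reg} with $y_I$. In both cases we get
\begin{equation}\label{lam}
\lambda_I\le h_I+\|p_I\|+\|\tilde r_I\|+C\beta .
\end{equation}
Let $\psi_I=y_I$ if $h_I>0$, and $\psi_I=u_I$ otherwise. Then $\psi_I$ is a unit vector with $0\le\psi_I\le y_I+u_I$. Moreover $\sum_v\sigma(v)\psi_I(v)^2=h_I$, because the score is odd in $v$.

By \eqref{reg}, $p_I(v)\le\tilde r_I(v)$ whenever $\sigma(v)>\lambda_I$. Suppose that $I$ has halves $I',I''$. Then $p_I\ge\frac\beta4\psi_{I'}\otimes\psi_{I''}$. The squared entries of $\psi_{I'}\otimes\psi_{I''}$ form a probability distribution under which $\sigma$ has mean $(h_{I'}+h_{I''})/2$. This distribution gives the set $\{\sigma>\lambda_I\}$ mass at most $\min\{1,16\|\tilde r_I\|^2/\beta^2\}\le4\|\tilde r_I\|/\beta$. Therefore
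\begin{equation}\label{merge}
(h_{I'}+h_{I''})/2\le\lambda_I+4m_I\|\tilde r_I\|/\beta .
\end{equation}
If $I$ is a singleton and $m_I>\lambda_I$, then $p_I\ge\beta u_I$ forces $\|\tilde r_I\|\ge\beta/\sqrt2$. So for singletons \eqref{merge} holds with $m_I$ on the left.

Insert \eqref{lam} into \eqref{merge}, apply $\sS_j$, and use \eqref{avgs}, \eqref{small} and the Cauchy--Schwarz inequality. With the convention $\sS_{-1}[h]=\sS_0[m]$,
\[
\sS_j[h]\ge\sS_{j-1}[h]-C\beta-C\|r\|-\frac{C\|r\|}{T\beta}\ge\sS_{j-1}[h]-\frac C{TJ^2}.
\]
Summing over $j=0,\dots,J$ gives
\begin{equation}\label{high}
\sS_J[h]\ge\frac M{6T}-\frac C{TJ}.
\end{equation}

\emph{d) Patterns of high score would move the mass to a child.} For $w\in\mathcal W$, call a pattern $v$ on a block \emph{good} if $s(\mu_w,v)\ge1/(9T)$. For a good $v$, let $\gamma$ be the multiple of $\eta$ nearest to $s(\mu_w,v)$. Then $w'=w(v,\gamma)$ is a node. By \eqref{conc}, $\pi_{w'}\ge(1-2e^{-T/8})\pi_w\ge1/4$. Hence
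\[
P_{w'}\ge P_w+\frac1{4H}\ge\lambda-\frac{J^{3/2}}T+\frac{J^2}{4T}\ge\lambda+\frac1T .
\]
Distinct pairs $(w,v)$ give distinct children. So \eqref{child} and \eqref{small} imply
\[
X:=\sum_{w\in\mathcal W}\sum_{v\text{ good}}x_w(v)^2\le16\|r\|^2/\beta^2=o(1).
\]
Patterns that are not good have $\sigma(v)\le1/(9T)$. The good patterns on a block $I$ have $\sigma(v)\le m_I$ and total squared weight at most $\theta_Ia_w^2$. By the Cauchy--Schwarz inequality,
\[
\sS_J[h]\le\frac M{9T}+\big(X\,\sS_J[m^2]\big)^{1/2}\le\frac M{9T}+\frac{o(1)}T .
\]
Comparing this with \eqref{high} gives $M=o(1)$.
\end{proof}

\begin{theorem}\label{lower}
There are absolute constants $c,\eps_0>0$ with the following property. Let $\eps\le\eps_0$, $q\ge1$ and $N\le c\,\eps^{-3}\ln^{-32}(1/\eps)$. For every method with $N$ observations there is a problem satisfying A\ref{A1}--A\ref{A3}, of dimension at most $\exp(\eps^{-8})$, on which the output satisfies $\omega\le\eps$ with probability less than $1/3$.
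\end{theorem}
\begin{proof}
Choose the largest $T$ with $C_0TJ^{10}\le1/\eps$. Then $J\le C\ln(1/\eps)$ and $T\ge c\,\eps^{-1}\ln^{-10}(1/\eps)$. For a small enough constant in the statement, $N\le T^2H/600$.

Let all $q$ losses equal \eqref{loss}. The dimension is at most $e^{DH}(1+2T^2D2^D)\le\exp(T^8)$. The condition $\omega(\hat z)\le\eps$ implies $\|\nabla\bar U(\hat z)\|\le1/(TJ^4)$.

Project the output of the method onto $\cC$, and choose $\hat w=w$ with probability $a_w^2/\|a\|^2$. Choose the root if $a=0$. This rule uses only the visible parts of the observations. If the method succeeds and \eqref{typ} holds, then by Proposition \ref{decode}, $\hat w$ is a leaf with $\pi_{\hat w}\ge1/3$ with conditional probability at least $1/2$.

By Lemmas \ref{typical} and \ref{search}, the probability of success, averaged over $\mu$, is $o(1)$. For large $T$ it is thus less than $1/3$ for some $\mu$.
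\end{proof}

Theorem \ref{lower} also covers large finite sums that are shuffled once, as in the experiments of \cite{SMOP}. Draw such a data set independently from the hard distribution. The first $N$ items of a shuffle are $N$ independent observations. The distribution has finite support and bounded gradient noise. So the gradient of the full average converges uniformly to the population gradient as the data set grows. For sufficiently large data sets, the lower bound therefore applies to any method that reads only these $N$ items and seeks an $\eps/2$-critical point of the full sum.

\subsection{The sample complexity}
Let $N^*(\eps,\delta,q)$ be the least $N$ with the following property. In every dimension, some method with $N$ observations reaches $\omega_\delta\le\eps$ with probability at least $2/3$ on all problems satisfying A\ref{A1}--A\ref{A3}. Define $N^*_{\rm P}(\eps,q)$ in the same way for $\omega\le\eps$.

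\begin{theorem}\label{main}
Let $\eps$ be smaller than a suitable absolute constant, and let $0<\delta\le1$.
\begin{itemize}
\item[a)] For $q\ge2$,
\[
c\left(\frac{\ln q}{\eps^2\delta^2}+\frac1{\eps^3\ln^{32}(1/\eps)}\right)\le N^*(\eps,\delta,q)\le
C\left(\frac{\ln q}{\eps^2\delta^2}+\frac{q\ln^7(2/(\eps\delta))}{\eps^3}\right).
\]
\item[b)] For $2\le q\le1/(\eps\ln^7(1/\eps))$,
\[c\,\eps^{-4}\ln q\le N^*(\eps,\eps,q)\le C\eps^{-4}\ln q.\]
\item[c)] For $q\ge1$,
\[
\frac c{\eps^3\ln^{32}(1/\eps)}\le N^*_{\rm P}(\eps,q)\le\frac{C\ln^6(1/\eps)\ln(q/\eps)}{\eps^3}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{upper} with $\alpha=1/3$. In c) we take $\delta=1$ and use $\omega\le\omega_1$. The lower bounds follow from Proposition \ref{values}, Theorem \ref{lower} and $\omega\le\omega_\delta$.
\end{proof}

\section{Conclusion}
For a fixed number $q\ge2$ of smooth objectives with bounded noise and bounded initial gap, the dimension-free sample complexity is $\eps^{-2}\delta^{-2}+\eps^{-3}$, up to logarithmic factors in the second term. The first term is the cost of estimating the objective values at one point. At $\delta=\eps$ it has the order $\delta^{-4}$ of a single batch in SMOP. The second term is the cost of variance reduced descent, and no reuse of the data lowers its exponent.

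Three questions remain open. We do not know whether the factor $q$ in the second term is necessary for small $\delta$. We do not know whether $O(\eps^{-4}\ln q)$ observations can be achieved with work polynomial in $q$. Nor do we know whether Theorem \ref{lower} holds in dimension polynomial in $1/\eps$.

\vspace{-3em}
\renewcommand{\refname}{}
\end{document}
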